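\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\DA}{\mathrm{DA}}

\title{A Two-Hop Hardness Proof for Defending\\ Active Directory Style Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An Active Directory network can be hardened by blocking edges of its attack
graph. In the model of Guo, Li, Neumann, Neumann and Nguyen, the defender
blocks at most $b$ edges. An attacker then starts at a random entry node, and
succeeds with probability $f(x)$ if the destination is $x$ hops away. Those
authors proved that optimal blocking is $W[1]$-hard in $b$, using attack paths
of three hops.

We prove the theorem in one paragraph with two hops, for every fixed $f$ with
$f(2)>0$. The attack graph is the incidence graph of a clique instance together
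with one sink, a construction known from other cut problems. We also show that
it cannot be made shallower or narrower: for efficiently computable $f$, the
problem takes polynomial time with one hop or with out degree one.
\end{abstract}

\section{Introduction}

An attack graph records how control of one part of a network leads to control
of another. Under Active Directory, its nodes are accounts, computers and
groups, and its edges are accesses that an intruder can abuse. The intruder
begins at a compromised account and heads for the \emph{Domain Admin} ($\DA$).
The administrator can revoke a few accesses beforehand.

Guo et al.~\cite{guo} modelled this as a Stackelberg game and asked which
features of an instance make an optimal defence easy to compute. A problem is
\emph{fixed-parameter tractable} in $b$ if it can be solved in time
$g(b)\,\mathrm{poly}(n)$ for a computable $g$, where $n$ is the input size. A
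$W[1]$-hard problem has no such algorithm unless $\mathrm{FPT}=W[1]$. Four
parameters appear in this paper.

\begin{center}
\begin{tabular}{|l|l|}
\hline
$b$ & number of edges the defender may block\\ \hline
$l$ & maximum attack path length\\ \hline
$d$ & maximum out degree\\ \hline
$s$ & number of entry nodes\\ \hline
\end{tabular}
\end{center}

Theorem~1 of \cite{guo} states that the defender's problem is $W[1]$-hard in
$b$ even when $l$ is a constant. Its proof is a reduction from \textsc{Clique}
that splits every vertex into two nodes, so that choosing the vertex can be
simulated by blocking the edge between them. We do without the splitting. Each
vertex needs its own edge to $\DA$ in any case, and that edge can be the one to
block. For a clique instance with $N$ vertices and $M$ edges, the two
reductions compare as follows. Here $f(x)$ is the success rate of an attack
with $x$ hops.

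\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Guo et al. & This paper\\ \hline
vertex splitting & yes & no\\ \hline
kinds of edges & $3$ & $2$\\ \hline
nodes & $M+2N+1$ & $M+N+1$\\ \hline
path length $l$ & $3$ & $2$\\ \hline
condition on $f$ & $f(3)>0$ & $f(2)>0$\\ \hline
\end{tabular}
\end{center}

The saving is modest, because the original proof is already short. We keep its
counting step and do not claim a new method. We do give evidence that little
else can be removed. For efficiently computable $f$, the problem is polynomial
when $l=1$, when $d=1$, or when $f(2)=0$. For constant $l$ and rational $f$, no
polynomial-time reduction from \textsc{Clique} whose budget is polynomial in
the clique size can manage with $O(N^{2-\varepsilon})$ entry nodes, unless
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The proof of the theorem uses neither
of these facts.

\emph{In short, the hardness theorem follows from a single count on an
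incidence graph, and it holds with two hops whenever $f(2)>0$.}

\section{Related Works}

Guo et al.~\cite{guo} gave the only earlier proof that we know for this model.
The idea of turning edges into entry nodes, so that a clique disconnects the
most of them, is taken from that proof. Our graph is theirs with the edges into
$\DA$ contracted. Ngo, Guo and Nguyen~\cite{ngo} adapted the three-hop
reduction to honeypot placement; see also~\cite{ngothesis}.

Fomin, Golovach and Korhonen~\cite[Theorem~12]{fgk} used the undirected form of
our graph to prove $W[1]$-hardness of a vertex separation problem with a
terminal. Cygan, Fomin and van Leeuwen~\cite[Theorem~2.1]{cfl} had applied the
incidence graph and the same count to firefighting. Xie et al.~\cite{xie} used
a directed incidence graph to reduce densest subgraph to influence minimization
by vertex blocking. Zehmakan and Maurya~\cite{zm} reduced densest subgraph to
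the corresponding edge blocking problem.

Galby, Sharma and van der Steenhoven~\cite[Theorem~14]{gss} gave the closest
construction, for \textsc{Directed Steiner Cut}. Deleting the arcs into their
root and reversing the other arcs yields our attack graph. Thus the graph
itself is not new. Our contribution is to prove the theorem of \cite{guo} with
it, and to examine how much further it can be reduced in this model.

Dell and van Melkebeek~\cite{dvm} and Dell and Marx~\cite{dm} proved
conditional lower bounds on instance compression. Our bound on the number of
entry nodes combines their results with the standard sunflower rule for hitting
sets~\cite{book}.

\section{Model Description}

We work in the model of \cite{guo}. An instance consists of a directed graph
$G=(V,E)$, a destination $\DA$, entry nodes $s_1,\ldots,s_s$ other than $\DA$,
a set $E_b\subseteq E$ of \emph{blockable} edges, and a budget $b$. An
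\emph{attack path} is a directed path from an entry node to $\DA$. We let $l$
be the length of the longest one, so a bound on $l$ also bounds every path that
the attacker may use after blocking.

The success function $f$ is fixed and non-increasing, with $f(\infty)=0$. The
defender chooses $B\subseteq E_b$ with $|B|\le b$ to minimize
\[
R(B)=\frac1s\sum_{i=1}^{s} f\bigl(\mathrm{dist}_{G-B}(s_i,\DA)\bigr).
\]
Every strictly decreasing $f$ has $f(2)>0$. This includes the choice
$f(x)=0.95^x$ made in \cite{guo}.

The decision version asks whether some feasible $B$ has $R(B)\le\tau$, for a
given threshold $\tau$. Our reduction makes $\tau$ a rational multiple of the
constant $f(2)$. If that constant is irrational, $\tau$ is written in units of
$f(2)$.

\section{$W[1]$ Hardness with Two Hops}

\textsc{Clique} asks whether a simple undirected graph $H$ has $k$ pairwise
adjacent vertices. It is $W[1]$-hard with respect to $k$~\cite{df}. This is the
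only outside result needed in this section. All proofs are in the appendix.

\begin{theorem}
\label{thm:main}
For every fixed $f$ with $f(2)>0$, the defender's problem is $W[1]$-hard with
respect to $b$, even on acyclic graphs with $l=2$ and $d=2$.
\end{theorem}

In the reduction, the attacker starts on an edge of $H$, steps to either of its
ends, and then steps to $\DA$:
\[
\{u,v\}\longrightarrow v\xrightarrow{\ \text{blockable}\ }\DA .
\]
For example, let $H$ be the triangle on $1,2,3$ with an extra edge $\{3,4\}$,
and let $b=3$. Blocking the edges from $1$, $2$ and $3$ to $\DA$ leaves only
the entry node $\{3,4\}$ connected, so the success rate is $f(2)/4$. Every
other defence leaves at least two entry nodes connected.

Declaring the first hop unblockable shortens the proof, but the hardness does
not depend on it. For $k\ge4$, the same graph and threshold work without this
restriction.

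\begin{proposition}
\label{prop:all}
Theorem~\ref{thm:main} also holds when every edge is blockable.
\end{proposition}

\section{Limits on Further Simplification}

The three conditions in Theorem~\ref{thm:main} are tight. The case $d=1$ below
is the tree case, which was already solved in \cite{guo}.

\begin{proposition}
\label{prop:easy}
Suppose that $f(x)$ is rational and computable in time polynomial in $x$. An
optimal defence can be found in polynomial time if $l=1$, if $d=1$, or if
$f(2)=0$.
\end{proposition}

The one remaining device in our reduction is the entry node for each edge of
$H$. One might hope to drop it too, for instance by using only the vertices of
$H$ as entry nodes. The next result is an obstacle to this. It concerns
reductions that, like ours, take polynomial time and have a polynomial budget.
It does not cover all parameterized reductions.

\begin{proposition}
\label{prop:size}
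Fix a rational-valued $f$, a bound $l$ on the attack path length, and
$0<\varepsilon<1$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no
polynomial-time many-one reduction maps every \textsc{Clique} instance $(H,k)$
with $N$ vertices to an instance of the defender's problem with path length at
most $l$,
\[
b\le \mathrm{poly}(k)\qquad\text{and}\qquad
s\le N^{2-\varepsilon}\,\mathrm{poly}(k).
\]
\end{proposition}

\section{Conclusion}

We proved the hardness theorem of Guo et al.\ without vertex splitting. For
every $f$ with $f(2)>0$, two hops and out degree two are enough, whether or not
unblockable edges are allowed. For efficiently computable $f$, lowering either
number makes the problem polynomial.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $(H,k)$ be a \textsc{Clique} instance with $k\ge2$ and at least $\binom k2$
edges; other instances are trivial. The nodes of $G$ are the edges of $H$,
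which are the entry nodes, the vertices of $H$, and $\DA$. Each edge of $H$
points to its two ends, and each vertex points to $\DA$. Only the edges into
$\DA$ are blockable, and $b=k$. This graph is built in linear time and is
acyclic with $l=d=2$. A defence $B$ amounts to a set $X$ of at most $k$
vertices. It disconnects the entry nodes with both ends in $X$ and leaves the
others at distance $2$, so
\[
R(B)=f(2)\left(1-\frac{|E(H[X])|}{s}\right).
\]
A set of at most $k$ vertices spans at least $\binom k2$ edges exactly when it
is a $k$-clique. Since $f(2)>0$, the defender can meet the threshold
$\tau=f(2)\bigl(1-\binom k2/s\bigr)$ if and only if $H$ has a $k$-clique.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:all}}

\begin{proof}
Instances with $k\le3$ can be decided in polynomial time, so let $k\ge4$. Use
the same graph and threshold, with every edge blockable. Meeting the threshold
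still means disconnecting at least $\binom k2$ entry nodes.

Suppose that $B$ contains only $x<k$ edges into $\DA$. Each of its at most
$k-x$ other edges lies on the attack paths of just one entry node. Hence $B$
disconnects at most $\binom x2+(k-x)$ entry nodes. This is fewer than
$\binom k2$, because
\[
\binom k2-\binom x2=(k-x)\,\frac{k+x-1}{2}>k-x .
\]
So a defence that meets the threshold blocks only edges into $\DA$, and the
previous proof applies.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:easy}}

\begin{proof}
If $l=1$ or $f(2)=0$, an entry node contributes $f(1)/s$ when it has an
unblocked edge to $\DA$, and $0$ otherwise. It is optimal to block as many of
these edges as possible.

If $d=1$, ignore any edge leaving $\DA$ and all nodes that cannot reach $\DA$.
What remains is a tree directed towards $\DA$. As in \cite{guo}, call a
blockable edge a \emph{frontier} edge if no other blockable edge follows it on
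the way to $\DA$. Replacing a blocked edge by the frontier edge on its way to
$\DA$ cannot increase $R$. Distinct frontier edges disconnect disjoint sets of
entry nodes and leave the distances of the others unchanged. Their gains
therefore add, and it is optimal to take the $b$ with the largest gains, or all
of them if there are fewer.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:size}}

An \emph{OR-reduction} from a language $L$ is a polynomial-time map that takes
$t$ instances of $L$, each of size at most $\sigma$, to one instance of a target
problem. The output is positive exactly when some input is positive. We use
three published facts.

\begin{enumerate}
\item[(a)] Any family of more than $j!\,(p-1)^j$ distinct sets of size $j$
contains a \emph{sunflower} with $p$ members, that is, $p$ sets whose pairwise
intersections all equal one set, the \emph{core}. Such a sunflower can be found
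in polynomial time~\cite{er,book}.

\item[(b)] The NP-hard problem \textsc{Multicolored Biclique} has an
OR-reduction to \textsc{Clique} with $N\le\sqrt t\,\mathrm{poly}(\sigma)$ and
$k\le\mathrm{poly}(\sigma)$~\cite[proof of Theorem~2.2]{dm}.

\item[(c)] Let $\delta>0$. Suppose that an NP-hard language has an OR-reduction
to a parameterized problem $\Pi$, with output parameter
$\kappa\le t^{1/\delta+o(1)}\,\mathrm{poly}(\sigma)$. If $\Pi$ has kernels of
size $O(\kappa^{\delta-\eta})$ for some $\eta>0$, then
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$. This is due to \cite{dvm}, in the form
of \cite[Lemma~2.1]{dm}.
\end{enumerate}

\begin{proof}
We first shrink an arbitrary instance with path length at most $l$. For each
entry node and each $j\le l$, list its attack paths of length $j$ as sets of
edges. While a list has more than $j!\,(b+1)^j$ members, use (a) to find a
sunflower with $b+2$ members, and discard one of them from the list. As $l$ is
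fixed, this takes polynomial time.

Suppose that a set $B$ of at most $b$ edges avoids the discarded path. Then $B$
avoids the core. The other $b+1$ members are disjoint outside the core, so $B$
avoids one of them too. Thus discarding never changes whether $B$ avoids some
path on the list. Now keep only the entry nodes, $\DA$, and the nodes and edges
of the paths still listed. For every feasible $B$, each entry node has the same
distance to $\DA$ as before, so the optimum is unchanged.

The new graph has $O(Q)$ nodes and edges, where $Q=s(b+1)^l$. Let $D$ be a
common denominator of $f(1),\ldots,f(l)$. Then $sD\,R(B)$ is always an integer
between $0$ and $sDf(1)$, so $\tau$ can be replaced by an equivalent threshold
of $O(\log(s+1))$ bits. The whole instance now has $O(Q\log(Q+1))$ bits.

Suppose that the reduction in the statement exists. Apply (b), then that
reduction, then the shrinking above. We have $b\le\mathrm{poly}(\sigma)$ and
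$s\le t^{1-\varepsilon/2}\,\mathrm{poly}(\sigma)$, so this is an OR-reduction to
the defender's problem with output length
\[
\kappa\le t^{1-\varepsilon/2+o(1)}\,\mathrm{poly}(\sigma).
\]
Let $\Pi$ be the defender's problem parameterized by its encoding length
$\kappa$. The identity map is a kernel of size $\kappa$ for $\Pi$. Fact (c),
with $\delta=1/(1-\varepsilon/2)>1$ and $\eta=\delta-1$, gives
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{proof}

\end{document}
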